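\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{\bf Order Statistics and Two Dissections\\ of a Subset of the Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Chen and Zhou on the joint
distribution of order statistics from a population whose distribution function
may have jumps. The two sides of their formula are the volume of one subset of
the unit cube. Cutting this set into boxes gives the probability, and cutting
it by the order of the coordinates gives the integral. The proof is
self-contained and uses no quantile function, probability integral
transformation or multinomial sum. Ties and repeated thresholds need no
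separate treatment. The confidence and sample size bounds of probabilistic
robust control follow from the formula.
\end{abstract}

\section{Introduction}

When the worst-case performance of an uncertain system is too expensive to
compute, one can sample the uncertainty and use an order statistic of the
observed performance in its place. Khargonekar and Tikku \cite{KT} and Tempo,
Bai and Dabbene \cite{TBD} showed how many samples suffice when the largest
observation is used. Chen and Zhou \cite[Theorem 2]{CZ} treated any number of
order statistics at once, without assuming that the performance has a
continuous distribution. They obtained an exact formula and deduced that the
continuous case is extremal. That is the main theorem of their paper, and the
subject of this one.

Two methods are available for such results. The first is counting. Chen and
Zhou, in \cite{CZ} and again in \cite{CZ2}, locate the thresholds on the real
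line, perturb them, delete redundant constraints, and expand the probability as
a multinomial sum. They repeat the deletion and the expansion for a uniform
sample, compare the two sums, quote the density of uniform order statistics
from David \cite{David}, and remove the perturbation. The second method is the
quantile transformation, which goes back in this context to Scheff\'e and Tukey
\cite{ST}; see also Reiss \cite{Reiss}. It leads to the simplest earlier proof
that we know, which is recalled in Remark~\ref{compare}. For a single order
statistic, the inequality is also a standard tool of conformal prediction; see
Vovk \cite{Vovk}, Hulsman \cite{Hulsman}, and Angelopoulos, Barber and Bates
\cite[Theorem 4.1]{ABB}.

We prove the full theorem by computing one volume in two ways. The ingredients
are classical. Describing order statistics by counts and comparing with the
uniform distribution are both ideas found in \cite{CZ}, and our second
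computation is the textbook derivation of the density of uniform order
statistics. The simplification comes from matching each individual placement of
the samples with a box of the same measure. The placements then never have to be
counted, and the distribution function never has to be inverted.

Section 2 fixes the notation. Section 3 contains the proof and compares it with
the two methods above. Section 4 derives the consequences for confidence levels
and sample sizes.

\section{Problem Formulation}

Let $q$ be a random parameter and $u(q)$ a real measurable performance index,
such as a closed-loop $H_\infty$ norm. Write $F(x):=\Pr\{u(q)\le x\}$. No
assumption is made on the distribution of $q$. Take independent copies
$q^1,\dots,q^N$ of $q$, and arrange the observations $u(q^j)$ as
$\hat u_1\le\dots\le\hat u_N$. The random number $F(\hat u_i)$ is the
probability that a new parameter meets the performance level $\hat u_i$.

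Fix ranks $1\le i_1<\dots<i_k\le N$ and thresholds
$0\le t_1\le\dots\le t_k\le1$. The quantity to be determined is
\[
\tilde F(t):=\Pr\{F(\hat u_{i_1})<t_1,\ \dots,\ F(\hat u_{i_k})<t_k\}.
\]
Put $i_0:=0$, $i_{k+1}:=N+1$, $m_s:=i_{s+1}-i_s-1$, $x_0:=0$ and $x_{k+1}:=1$.
The answer is expressed through
\begin{align*}
f(x_1,\dots,x_k)&:=N!\prod_{s=0}^{k}\frac{(x_{s+1}-x_s)^{m_s}}{m_s!},\\
D_p&:=\{x\in\mathbb R^k:\ 0\le x_1\le\dots\le x_k,\ x_s\le p_s
       \text{ for all } s\},\qquad p\in[0,1]^k,\\
\tau_s&:=\sup\{F(x):\ F(x)<t_s\},\qquad s=1,\dots,k.
\end{align*}
We use the conventions $0^0=1$ and $\sup\emptyset=0$. In \cite{CZ} the factor
$N!$ is printed after the product sign. It must be taken only once, as it is in
the applications in that paper.

\section{Distribution Inequality}

We begin with the case of one observation.

\begin{lemma}\label{one}
Let $A_s:=\{x\in\mathbb R:F(x)<t_s\}$. Then $\Pr\{u(q)\in A_s\}=\tau_s$.
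\end{lemma}

\begin{proof}
If $A_s$ is empty, both sides are $0$. Otherwise, since $F$ is nondecreasing,
$A_s$ is an interval unbounded to the left. It is therefore the union of an
increasing sequence of half-lines $(-\infty,a_n]$, possibly all equal, and its
probability is $\lim_n F(a_n)=\sup_{x\in A_s}F(x)$.
\end{proof}

\begin{theorem}[Chen and Zhou]\label{main}
For every distribution function $F$,
\begin{equation}\label{formula}
\tilde F(t)=\int_{D_\tau}f(x)\,dx\ \le\ \int_{D_t}f(x)\,dx ,
\end{equation}
with equality throughout when $F$ is continuous.
\end{theorem}

\begin{proof}
Let $B_s:=[0,\tau_s]$ and
\[
E:=\{y\in[0,1]^N:\ \text{at least $i_s$ coordinates of $y$ lie in $B_s$, for }
s=1,\dots,k\}.
\]
We compute the volume of $E$ in two ways.

\emph{Cutting into boxes.} Put $A_0=B_0:=\emptyset$, $A_{k+1}:=\mathbb R$ and
$B_{k+1}:=[0,1]$. The sets $A_s$ are nested, as are the sets $B_s$, and by
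Lemma~\ref{one} the probability of $A_s$ is the length of $B_s$. By
independence, every $c\in\{1,\dots,k+1\}^N$ satisfies
\begin{equation}\label{box}
\Pr\{u(q^j)\in A_{c_j}\setminus A_{c_j-1}\text{ for all } j\}
=\vol\prod_{j=1}^N\bigl(B_{c_j}\setminus B_{c_j-1}\bigr).
\end{equation}
These events partition the sample space, and these boxes partition the cube.
Add \eqref{box} over those $c$ that have, for every $s\le k$, at least $i_s$
entries not exceeding $s$. The right sides add up to $\vol E$. The left sides
add up to $\tilde F(t)$, because $F(\hat u_{i_s})<t_s$ holds exactly when at
least $i_s$ observations lie in $A_s$. Thus $\tilde F(t)=\vol E$.

\emph{Cutting by order.} Permuting the coordinates leaves $E$ unchanged, so
\[
\vol E=N!\,\vol\{y:\ 0\le y_1\le\dots\le y_N\le1,\ y_{i_s}\le\tau_s
\text{ for } s=1,\dots,k\}.
\]
In the last set the coordinates $x_s:=y_{i_s}$ range over $D_\tau$. Once they
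are fixed, the remaining coordinates consist of $m_s$ ordered points of
$[x_s,x_{s+1}]$ for each $s=0,\dots,k$. By the same symmetry, such a group of
points fills a volume $(x_{s+1}-x_s)^{m_s}/m_s!$. Fubini's theorem gives
$\vol E=\int_{D_\tau}f$, which proves the identity in \eqref{formula}.

The inequality holds because $\tau_s\le t_s$ and $f\ge0$ on $D_t$. If $F$ is
continuous, it takes every value in $(0,1)$, and so $\tau=t$.
\end{proof}

For $N=k=2$ the proof can be drawn in the plane. The set $E$ is the L-shaped
region $[0,\tau_2]^2\setminus(\tau_1,\tau_2]^2$. Its three rectangles correspond
to the three admissible placements of two observations, while the diagonal cuts
it into two copies of $D_\tau$.

\begin{remark}\label{compare}
The counting proof in \cite{CZ} needs its two rounds of deletions because its
multinomial lemma is set up for distinct thresholds, and a jump of $F$ can merge
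thresholds. In \eqref{box}, merged thresholds only produce terms $0=0$. The
multinomial lemma, the deletions and the perturbation are all absent here, and
the density is derived instead of quoted.

The quantile method adapts to Theorem~\ref{main} as follows. Define
$Q(p):=\inf\{x:F(x)\ge p\}$ for $0<p<1$, and take a uniform sample with order
statistics $\hat U_i$. One then shows that
\begin{itemize}
\item[(a)] $Q(p)\le x$ if and only if $p\le F(x)$, using right-continuity;
\item[(b)] $Q$ carries the uniform distribution to $F$ and commutes with
sorting, so that $(\hat u_i)$ is distributed as $(Q(\hat U_i))$;
\item[(c)] $p<\tau_s$ implies $F(Q(p))<t_s$, which in turn implies
$p\le\tau_s$;
\item[(d)] the cases $\hat U_{i_s}=\tau_s$, which (c) leaves undecided, have
probability zero;
\item[(e)] $(\hat U_{i_1},\dots,\hat U_{i_k})$ has density $f$ on the ordered
simplex.
\end{itemize}
Step (e) is our second cut, and there we save nothing. Steps (a)--(d) are
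replaced by Lemma~\ref{one} and the product rule \eqref{box}. The gain in length
is smaller than the gain over \cite{CZ}, since the quantile proof is itself
short. What disappears is the generalized inverse, the representation of the
sample through it, and the analysis of $F\circ Q$ at its boundary cases. Indeed,
the two cuts make no use of the real line on the sampling side. For \emph{any}
nested measurable sets $A_1\subseteq\dots\subseteq A_k$ of probabilities
$\tau_1,\dots,\tau_k$, in any probability space, they show that $N$ independent
samples put at least $i_s$ points in each $A_s$ with probability
$\int_{D_\tau}f$.
\end{remark}

\begin{remark}\label{equality}
For $t_1>0$, equality holds in \eqref{formula} only if $\tau=t$, as noted in
\cite{CZ2}. To see this, suppose that $\tau_r<t_r$. The conditions
$0<x_1<\dots<x_k$, $x_s<t_s$ for all $s$, and $x_r>\tau_r$ define an open subset
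of $D_t\setminus D_\tau$ on which $f>0$. It is nonempty, since it contains the
point $x_s=t_s-(k+1-s)\eta$ for small $\eta>0$. For $t_1=0$, all three members
of \eqref{formula} vanish.
\end{remark}

\section{Confidence Tradeoff and Minimum Sample Size}

The case $k=1$ measures the confidence that is lost when a less conservative
order statistic is chosen as the performance level. It gives
\cite[Theorem 3]{CZ}, including the conditions for equality. Write
\[
I_n(p):=\int_0^p\frac{N!}{(n-1)!\,(N-n)!}\,x^{n-1}(1-x)^{N-n}\,dx .
\]
In the next statement, the inner probability refers to a new parameter $q$ and
the outer one to the sample.

\begin{corollary}\label{confidence}
Let $1\le m,n\le N$ and $0<\varepsilon<1$. Put
$a:=\sup\{F(x):F(x)<1-\varepsilon\}$ and $b:=\inf\{F(x):F(x)>\varepsilon\}$.
Then
\begin{align*}
\Pr\bigl\{\Pr\{u(q)>\hat u_n\}\le\varepsilon\bigr\}
 &=1-I_n(a)\ \ge\ 1-I_n(1-\varepsilon),\\
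\Pr\bigl\{\Pr\{u(q)<\hat u_m\}\le\varepsilon\bigr\}
 &=1-I_{N+1-m}(1-b)\ \ge\ 1-I_{N+1-m}(1-\varepsilon).
\end{align*}
The first bound is attained exactly when $a=1-\varepsilon$, and the second
exactly when $b=\varepsilon$.
\end{corollary}

\begin{proof}
The first event is the complement of $\{F(\hat u_n)<1-\varepsilon\}$, so the
first line is Theorem~\ref{main} with $k=1$. Now apply that line to $-u$ with
rank $N+1-m$. The number $a$ is replaced by
$1-\inf\{F(x^-):F(x^-)>\varepsilon\}$, where $F(x^-):=\Pr\{u(q)<x\}$. This
infimum equals $b$, because $F(x^-)=\lim_{y\uparrow x}F(y)$ and
$F(x)=\lim_{y\downarrow x}F(y^-)$. The conditions for equality follow since each
$I_n$ is strictly increasing on $[0,1]$.
\end{proof}

\begin{remark}
Since $I_N(p)=p^N$, the largest observation has confidence exactly $1-a^N$. For
$0<\delta<1$, this is at least $1-\delta$ whenever
\[
N\ge\frac{\ln(1/\delta)}{\ln\bigl(1/(1-\varepsilon)\bigr)},
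\]
which is the bound of \cite{KT,TBD}. When $a=1-\varepsilon$ the condition is
also necessary, as was observed in \cite{CZ}.
\end{remark}

\end{document}
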